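# Frozen Coordinatewise Optimizers Cannot Accelerate at Two Scales, but One Step of Test-Time Self-Adaptation Can

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning to Optimize (L2O) usually trains one small network and applies it to every coordinate of the task. Such optimizers often fail when test tasks have a different scale from training tasks. M-L2O (Yang et al., 2023) responds by adapting the optimizer's weights at test time. We show that the failure is inherent and that, on quadratics, one adaptation step removes it.

First, we determine up to constants how many iterations the best frozen coordinatewise optimizer needs on quadratics of condition number $\kappa$ that come at one of two scales, $1$ or $s$. The optimizer may have arbitrary memory and nonlinearity. In high dimension the answer is $\sqrt{s\kappa}\log(1/\varepsilon)$ for $s\le\kappa$ and $\kappa\log(es/\kappa)\log(1/\varepsilon)$ for $s\ge\kappa$, so acceleration is lost entirely. For sublinear rates we prove a slowdown of nearly $\sqrt s$ in polynomial dimension.

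Second, we give a coordinatewise optimizer with a single weight that attains the rate $\sqrt\kappa\log(1/\varepsilon)$ after one meta-gradient step, over an unbounded range of scales. Meta-training on a single steep task suffices for all flatter tasks, whereas one-step transfer learning provably does not.

## 1 Introduction

The standard learned optimizer is a recurrent network that reads the partial derivatives of one coordinate and returns an update for that coordinate (Andrychowicz et al., 2016). All coordinates share its weights, so it runs on **optimizees** of any size. After meta-training, the weights are **frozen**. Momentum, Adam and RMSProp have the same coordinatewise form.

Yang et al. (2023) studied what happens when the test optimizees leave the training distribution. In their Quadratic and LASSO experiments, the main shift is in the scale of the coefficient matrix. Frozen optimizers deteriorate as this scale grows. Their method, M-L2O, meta-trains an initialization from which a few gradient steps on the weights recover part of the loss.

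Their analysis does not show that adaptation is needed. It compares upper bounds that grow exponentially with the unroll length and contain the distance between the optimal training and testing weights. Moreover, a recurrent network can estimate curvature from its own inputs. A large enough frozen network, trained on enough scales, might therefore do as well.

We prove that it cannot. Our contributions are as follows.

- **The cost of freezing.** We determine the iteration complexity of frozen coordinatewise optimizers on two scales. The result is tight up to universal constants in the condition number, shift, accuracy and dimension (Theorem 1). The main tool is a lifting that makes a convex quadratic imitate an arbitrary affine vector field (Proposition 1).
- **Polynomial dimension and randomness.** We prove a nearly tight $\sqrt s$ slowdown in polynomial dimension (Theorem 2). On smooth convex tasks, we prove a tight bound that also covers randomized optimizers without weight sharing (Theorem 3).
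- **One step suffices.** One plain M-L2O step restores the accelerated rates, with no dependence on the size of the shift (Theorem 4). A lower bound for transfer learning separates the two ways of meta-training (Proposition 2).

## 2 Related Works

### 2.1 Learning to Optimize

Lv et al. (2017) improve generalization by normalizing the inputs and randomly rescaling the training tasks. The resulting optimizers are still coordinatewise, so our lower bounds apply to them. Wichrowska et al. (2017) and Metz et al. (2022) pool information across coordinates, and Heaton et al. (2023) add a global safeguard. These designs lie outside our model, and our results give a reason to use them. Wang et al. (2021) prove that meta-gradient descent on the logarithmic loss tunes one step size on a quadratic in polynomially many steps. We use their logarithmic meta-loss.

### 2.2 Fast Adaptation

M-L2O applies MAML (Finn et al., 2017) to optimizer weights, and its analysis builds on Fallah et al. (2021). Saunshi et al. (2020) and Collins et al. (2022) prove benefits of meta-learned initializations in linear regression.

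Adapting to an unknown scale with global information is classical. Conjugate gradient does it through inner products (Hestenes and Stiefel, 1952). Adaptive Chebyshev iteration treats growing residuals as a power iteration (Manteuffel, 1978). Theorem 4 uses this last idea. Its content is that an unmodified MAML step performs the whole estimate, and that the M-L2O objective on one task identifies a suitable initialization.

### 2.3 Lower Bounds for Restricted Optimizers

Two works are closest to ours. Arjevani and Shamir (2016) show that oblivious methods, which are linear with prescheduled coefficients, cannot accelerate without knowing the strong convexity parameter. Kelner et al. (2022) study a single task whose spectrum has several clusters. They show that its complexity is $\prod_i\sqrt{\kappa_i}$, up to logarithms.

For linear methods, handling two scales separately is the same as handling one task with two clusters. Our dimension-free upper bound is accordingly a version of the big-step-little-step method of Kelner et al.

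This equivalence fails for nonlinear rules. For example, a coordinatewise secant rule solves every diagonal quadratic in two steps. Each of our tasks has a single cluster and is easy for unrestricted algorithms, so a different argument is needed.

We use the tridiagonal chain of Nesterov (2018), the symmetry argument for anonymous networks (Angluin, 1980), and smoothed maxima as in Guzmán and Nemirovski (2015). Entrywise nonlinear iterations have also been studied on random designs, with statistical aims (Celentano et al., 2020).

## 3 Problem Formulation and Algorithm

### 3.1 L2O Problem Definition

A quadratic **task** is $l(\theta)=\frac12(\theta-\theta_*)^\top H(\theta-\theta_*)$, with $H$ symmetric positive definite. Let $\mathcal Q_d(\mu,L)$ be the set of such tasks on $\mathbb R^d$ with spectrum in $[\mu,L]$ and $\|\theta_*\|\le1$. Every run starts at $\theta_0=0$, lasts $T\ge1$ iterations, and outputs $\theta_T$. Its **error** is $\|\theta_T-\theta_*\|$.

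A **frozen optimizer** is any sequence of functions $m_t:\mathbb R^{t+1}\to\mathbb R$, acting by
$$
\theta_{t+1,i}=\theta_{t,i}+m_t\big(\partial_i l(\theta_0),\dots,\partial_i l(\theta_t)\big),\qquad i=1,\dots,d. \tag{1}
$$
No regularity is assumed. The functions may depend on $d$, $T$ and all parameters of the task classes. Since $\theta_{t,i}$ is determined by the past inputs, the rule may use it too. In particular, (1) covers every coordinatewise LSTM with gradient and momentum features, however large and however trained. It excludes quantities pooled across coordinates, such as norms and loss values.

### 3.2 The Self-Adapting Optimizer

Our optimizer has one weight $\phi\in\mathbb R$ and a fixed schedule $x_1,\dots,x_T\in(0,1]$:
$$
\theta_{t+1}=\theta_t-\frac{\eta(\phi)}{x_{t+1}}\nabla l(\theta_t),\qquad \eta(\phi)=\max\{\phi,-\phi/10\}. \tag{2}
$$
For each fixed $\phi$, this is a frozen optimizer. We use two classical schedules:

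- **Schedule (a):** the $T$ Chebyshev nodes of $[1/(40\kappa),1]$.
- **Schedule (b):** $x_j=\sin^2\big(j\pi/(2T+1)\big)$.

Following Yang et al. (2023), the indices $1,2,3$ denote training, adaptation and testing tasks. The meta-loss and the M-L2O objective are
$$
g_T^i(\phi)=\log l_i(\theta_T(\phi)),\qquad G_T^1(\phi)=g_T^1\big(\phi-\alpha\nabla_\phi g_T^1(\phi)\big).
$$
Tasks that enter a meta-loss are assumed to have $\theta_*\neq0$, and $\log 0=-\infty$.

> **Algorithm 1: One-step self-adaptation.**
>
> **Input:** a curvature floor $\mu_0>0$, a weight $\phi\ge2/\mu_0$, a step size $\alpha>0$, and tasks $l_2,l_3$.
>
> 1. Run (2) on $l_2$ and set $\phi^+=\phi-\alpha\nabla_\phi g_T^2(\phi)$.
> 2. Run (2) on $l_3$ from $\theta_0=0$ with weight $\phi^+$, and output $\theta_T$.

Including adaptation, the algorithm uses $O(T)$ gradients and Hessian-vector products and one loss value. The floor $\mu_0$ may be arbitrarily small and does not enter the rates.

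## 4 Generalization Theorems

### 4.1 Technical Definitions

Let $T^*(\kappa,s,\varepsilon,d)$ be the least $T$ for which some frozen optimizer has error at most $\varepsilon$ on every task in
$$
\mathcal Q_d(1,\kappa)\cup\mathcal Q_d(s,s\kappa).
$$
The second class is exactly the first multiplied by $s$. Either class alone can be solved in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations. Define
$$
\Lambda=\begin{cases}\sqrt s,& s\le\kappa,\\ \sqrt\kappa\,\log(es/\kappa),& s\ge\kappa.\end{cases}
$$
For positive integers $\omega_1,\dots,\omega_p$, write $\|y\|_\omega^2=\sum_j\omega_jy_j^2$. The induced operator norm is $\|B\|_\omega$.

### 4.2 Main Theorems for Frozen Optimizers

We first show that a convex quadratic can imitate any affine field on some of its coordinates. The field need not be monotone or a gradient.

**Proposition 1 (Lifting).** Let $B\in\mathbb R^{p\times p}$, $b\in\mathbb R^p$ and $\mu>0$ satisfy $\|B\|_\omega\le\mu$. For integers $T,h\ge1$, put
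$$
D=\sum_{a=0}^{T+h-1}2^{\lfloor a/h\rfloor}\le 4h\,2^{T/h}.
$$
For every $d\ge D\sum_j\omega_j$, there is a quadratic task on $\mathbb R^d$ with spectrum in $[\mu,320h^2\mu]$ and $\|\theta_*\|\le\sqrt D\|b\|_\omega/\mu$ on which every frozen optimizer satisfies
$$
\|\theta_T\|\ge\sqrt h\,\|y_T\|_\omega .
$$
Here $y_t\in\mathbb R^p$ is the trajectory of the same optimizer from $y_0=0$ when it receives $By_t-b$ in place of the gradient.

We apply this to a chain-shaped task of the smaller scale. An accurate optimizer must move coordinates far down the chain. We give these coordinates geometrically growing multiplicities $\omega_j$. In the lifted task, the same movements then produce an exponentially large error.

**Theorem 1 (The cost of freezing).** Let $\kappa\ge320$, $s\ge1$, $0<\varepsilon\le1/9$ and $d\ge(\kappa\log(1/\varepsilon))^2$. Then, with universal constants,
$$
T^*(\kappa,s,\varepsilon,d)=\Theta\Big(\sqrt\kappa\cdot\min\Big\{\Lambda\log\frac1\varepsilon,\ \log\frac d\varepsilon\Big\}\Big).
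$$

**Remark 1 (The regimes).** Suppose the dimension is large. For $s\le\kappa$, no frozen optimizer beats Chebyshev iteration on $[1,s\kappa]$ by more than a constant factor. For $s\ge\kappa$, every frozen optimizer needs $\Omega(\kappa\log(1/\varepsilon))$ iterations, the cost of unaccelerated gradient descent. This holds even though both candidate scales are known in advance.

The full gap in Theorem 1 needs $\log d\gtrsim\Lambda\log(1/\varepsilon)$. For the standard sublinear guarantee, polynomial dimension is enough.

**Theorem 2 (Polynomial dimension).** Let $s\ge2$, $n=\lceil\log_2(52\sqrt s)\rceil$, $0<\varepsilon\le 1/(162(2n+1)^2)$ and $d\ge300\,s^{3/2}/\sqrt\varepsilon$. Suppose a frozen optimizer attains $l(\theta_T)\le\varepsilon L$ for all $l\in\mathcal Q_d(\varepsilon,L)$ and both $L\in\{1,s\}$. Then
$$
T>\frac{\sqrt{s/\varepsilon}}{322(2n+1)}=\Omega\Big(\frac{\sqrt{s/\varepsilon}}{\log s}\Big).
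$$

Either scale alone needs $O(1/\sqrt\varepsilon)$ iterations. Schedule (b) with $\eta=1/s$ handles both in $O(\sqrt{s/\varepsilon})$ iterations, so the bound is tight up to its logarithm.

The two theorems above use weight sharing. On general smooth convex tasks, an obstruction remains without it. Call an optimizer **generalized** if, in (1), each coordinate has its own measurable functions $m_{t,i}$, which may also depend on a random seed. This includes both shared and private randomness.

**Theorem 3 (Randomized and unshared optimizers).** Let $s\ge2$, $0<\varepsilon\le1/18$ and $d\ge9T\log_2(520T^2)$. Put $u=d^{-1/2}(1,\dots,1)$ and $l(\theta)=9\varepsilon\|\theta-u\|^2$. Suppose a generalized optimizer attains $l(\theta_T)\le\varepsilon$ with probability at least $3/4$.

Then there is a nonnegative convex task $\tilde l$ with $s$-Lipschitz gradient and $\tilde l(0)=9\varepsilon$ on which, with probability at least $1/2$,
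$$
\tilde l(\theta_T)\ge \frac{s}{4\cdot10^5\,T^2}.
$$

**Remark 2 (Doing no harm).** Consider an optimizer that is $\varepsilon$-accurate on $1$-smooth convex tasks with $\|\theta_*\|\le1$. Suppose it is required merely not to end above its initial loss on $s$-smooth ones. By Theorem 3, it needs $T=\Omega(\sqrt{s/\varepsilon})$. This is tight. By its estimate-sequence bound, Nesterov's method with step $1/s$ meets both requirements in $O(\sqrt{s/\varepsilon})$ iterations (Nesterov, 2018, Section 2.2.1).

### 4.3 Main Theorem for Self-Adaptation

**Theorem 4 (One step suffices).** Run Algorithm 1 with $l_2=l_3\in\mathcal Q_d(\mu_0,L)$, where $L$ is unknown to the algorithm. Suppose one of the following holds:

1. $\phi=\sqrt{2T\alpha}$.
2. $G_T^1(\phi)\le\log(2l_1(0))$ for some quadratic training task $l_1$ whose eigenvalues are all at least $150L$.

With schedule (a), if the spectrum of $l_3$ lies in $[L/\kappa,L]$, then
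$$
\|\theta_T-\theta_*\|\le3\exp\big(-T/\sqrt{10\kappa}\big).
$$
With schedule (b),
$$
l_3(\theta_T)\le10L/T^2 .
$$
Moreover, if $\sqrt{2T\alpha}\ge2/\mu_0$, then for any such $l_1$ the inequality in condition 2 holds at $\phi=\sqrt{2T\alpha}$. It therefore holds at every minimizer of $G_T^1$ over $\phi\ge2/\mu_0$.

Under condition 1, one initialization works at every scale above the floor. On the classes of Theorem 1, it takes $O(\sqrt\kappa\log(1/\varepsilon))$ iterations. On the classes of Theorem 2, it takes $O(1/\sqrt\varepsilon)$. Under condition 2, a modest value of the M-L2O objective on one steep task guarantees these rates on all tasks between the floor and $1/150$ of its smallest curvature.

**Remark 3 (The well-adapted point).** Yang et al. (2023) postulate well-adapted weights that differ from the task optimum. Theorem 4 exhibits weights of this kind, for a large $\alpha$. Before adaptation, the optimizer diverges. Its divergence is a power iteration, and the meta-gradient reads off the curvature.

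Transfer learning minimizes $g_T^1$ instead of $G_T^1$ and then adapts. With the same architecture and one step, it succeeds only in a bounded window of scales.

**Proposition 2 (Comparison with transfer learning).** Let $l_1$ have all eigenvalues at least $L_0$. Let $\phi\ne0$ satisfy $g_T^1(\phi)\le\log(2l_1(0))$, as every minimizer of $g_T^1$ does. Fix any $\alpha>0$ and either schedule.

Consider test tasks with $H=\lambda I$ and $\lambda\le L_0/(20T^2)$, and adapt $\phi$ by one step on the test task. Any two values of $\lambda$ for which the resulting error is at most $\|\theta_*\|/2$ are within a factor $5T$ of each other.

### 4.4 Adaptation with Samples from a Different Task

If the adaptation task is fixed in advance, the adapted optimizer is again frozen, and Theorems 1–3 apply. Training-like adaptation, which performed well in the experiments of Yang et al. (2023), therefore cannot remove the worst-case cost.

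Testing-like adaptation can. Draw $N$ adaptation tasks and one test task independently from any distribution on the task class of Theorem 4. Adapt on each of the $N$ tasks separately, and keep the smallest $\eta(\phi^+)$. The bounds of Theorem 4 then hold with probability at least $N/(N+1)$, as shown in Appendix A.5.

## 5 Conclusion and Discussion

A frozen coordinatewise optimizer cannot keep its accelerated rate across scales, whatever its size or training. The rate can be restored by one number aggregated over the coordinates, and one step of self-adaptation supplies that number.

The results have limits. The lower bounds are worst-case statements and do not concern the particular Gaussian tasks used in the M-L2O experiments. Theorem 4 is proved for quadratics with minimum value zero, in exact arithmetic. It gives a good initialization explicitly and shows that minimizers of the M-L2O objective are good, but it does not analyze gradient descent on that objective. Whether one meta-gradient step suffices on all smooth convex tasks remains open.

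## A Appendix

A task of dimension less than $d$ is padded with decoupled coordinates that have an admissible curvature and minimizer $0$. Padding leaves the other coordinates' trajectories unchanged and cannot decrease the error.

### A.1 Proof of Supporting Lemmas and Proposition 1

Let $C_n$ be the Chebyshev polynomial of the first kind. For $0<a<b$, put
$$
P_{n,[a,b]}(x)=e_n\,C_n\Big(\frac{b+a-2x}{b-a}\Big),\qquad e_n=C_n\Big(\frac{b+a}{b-a}\Big)^{-1}\le\min\big\{1,2e^{-2n\sqrt{a/b}}\big\}.
$$
This polynomial equals $1$ at $0$. Its roots are the Chebyshev nodes of $[a,b]$, whose mean is $(a+b)/2$. We use the standard bounds
$$
|P_{n,[a,b]}(x)|\le\begin{cases}1,&0\le x\le b,\\ e_n,&a\le x\le b,\\ e_n\big(4x/(b-a)\big)^n,&x\ge b.\end{cases} \tag{3}
$$
The last follows from $|C_n(y)|\le(2|y|)^n$ for $|y|\ge1$. We also use Markov's inequality: a polynomial $P$ of degree $n$ with $|P|\le1$ on $[0,b]$ has $|P'(0)|\le2n^2/b$.

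**Lemma 1.** For every real polynomial $P$ of degree at most $T$ with $P(0)=1$, some frozen optimizer has $\theta_T-\theta_*=P(H)(\theta_0-\theta_*)$ on every quadratic task and from every starting point.

*Proof.* Take $T-1$ gradient steps of size one. The observed gradients are $(I-H)^t\nabla l(\theta_0)$ for $t<T$. The required total displacement is $R(H)\nabla l(\theta_0)$, where $R(x)=(P(x)-1)/x$ has degree less than $T$. So the last step can be a fixed linear combination of the observed gradients. ∎

**Lemma 2 (Chain).** Let $\kappa'>1$ and $n\ge1$. Put $q=\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1}$ and $\beta=q/(1-q)^2$, so that $1+4\beta=\kappa'$. Define the symmetric tridiagonal matrix $B$ on $\mathbb R^{2n}$ by
$$
y^\top By=\|y\|^2+\beta\sum_{j<2n}(y_j-y_{j+1})^2+\beta(1-q)y_{2n}^2 .
$$
Let $v$ be the unit vector with $v_j\propto q^{j}$, and let $v_{>n}$ denote its last $n$ entries. Then:

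1. The spectrum of $B$ lies in $[1,\kappa']$, only the first entry of $Bv$ is nonzero, and $\|v_{>n}\|\ge q^n/\sqrt2$.
2. If $q^n\ge3\varepsilon$ and $d\ge2n$, a frozen optimizer with error at most $\varepsilon$ on $\mathcal Q_d(1,\kappa')$ has $T>n$.

*Proof.* Clearly $B\succeq I$, and its absolute row sums are at most $1+4\beta$. For $2\le j\le2n$,
$$
(Bv)_j=v_j(1+2\beta-\beta q-\beta/q)=0 .
$$
Also $\|v_{>n}\|^2=q^{2n}/(1+q^{2n})$. This proves the first part.

For the second part, take Hessian $B$ and minimizers $\pm v$. The two gradient fields differ only in coordinate $1$. Since $B$ is tridiagonal, induction shows that the two runs agree at time $t$ in all coordinates $j>t$. If $T\le n$, one of the two errors is therefore at least $\|v_{>n}\|>\varepsilon$. ∎

**Proof of Proposition 1.** Inner products and adjoints on $\mathbb R^p$ refer to $\|\cdot\|_\omega$. Write $B=S+K$, with $S$ self-adjoint and $K$ skew-adjoint. Both have norm at most $\mu$.

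Let $N=T+h-1$. For $0\le a\le N$, put
$$
w_a=2^{\lfloor a/h\rfloor},\qquad W_a=w_0+\dots+w_a\le2hw_a .
$$
In particular, $D=W_N\le4h2^{T/h}$. For $z=(z_0,\dots,z_N)\in(\mathbb R^p)^{N+1}$, set $z_{N+1}=0$ and $\Delta_a=z_a-z_{a+1}$. With all sums over $0\le a\le N$, define
$$
U=\sum_a w_a\|z_a\|_\omega^2,\qquad V=\sum_a\frac{W_a^2}{w_a}\|\Delta_a\|_\omega^2,\qquad Y=\sum_aW_a\|z_a\|_\omega\|\Delta_a\|_\omega .
$$
Let $\mathcal Z$ be the space of such $z$ with squared norm $U$. Let $\mathcal H$ be the self-adjoint operator on $\mathcal Z$ with quadratic form
$$
\Phi(z)=\sum_aw_a\langle z_a,Sz_a\rangle+2\sum_aW_a\langle z_a,Kz_{a+1}\rangle+12\mu V .
$$

*Step 1: the spectrum.* Summation by parts and Cauchy–Schwarz give Hardy's inequality:
$$
U=\sum_aW_a\big(\|z_a\|_\omega^2-\|z_{a+1}\|_\omega^2\big)\le2Y\le2\sqrt{UV}.
$$
Hence $U\le4V$ and $Y\le2V$.

The first sum in $\Phi$ has absolute value at most $\mu U\le4\mu V$. Since $K$ is skew-adjoint, $\langle z_a,Kz_{a+1}\rangle=-\langle z_a,K\Delta_a\rangle$. So the second term has absolute value at most $2\mu Y\le4\mu V$.

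Finally, $w_a$ is nondecreasing, so $V\le4h^2\sum_aw_a\|\Delta_a\|_\omega^2\le16h^2U$. Altogether,
$$
\mu U\le4\mu V\le\Phi\le20\mu V\le320h^2\mu U .
$$

*Step 2: the local action.* Put $c_a=12\mu W_a^2/w_a$ and $W_{-1}=c_{-1}=0$. Differentiating $\Phi$ gives
$$
w_a(\mathcal Hz)_a=w_aSz_a+W_aKz_{a+1}-W_{a-1}Kz_{a-1}+c_a(z_a-z_{a+1})+c_{a-1}(z_a-z_{a-1}).
$$
Since $W_a-W_{a-1}=w_a$, we obtain
$$
(\mathcal Hz)_a=Bz_a\quad\text{whenever $a<N$ and $z_a$ equals its neighboring blocks.} \tag{4}
$$

*Step 3: a Euclidean task.* Let $J$ copy entry $j$ of block $a$ into $w_a\omega_j$ distinct coordinates. Then $J$ is an isometry from $\mathcal Z$ into Euclidean space of dimension $D\sum_j\omega_j$. With $\mathbf b=(b,\dots,b)$, define
$$
H=J\mathcal HJ^*+\mu(I-JJ^*),\qquad \theta_*=J\mathcal H^{-1}\mathbf b .
$$
By Step 1, $H$ has the claimed spectrum and $\|\theta_*\|\le\sqrt D\|b\|_\omega/\mu$. The gradient at $Jz$ is $J(\mathcal Hz-\mathbf b)$.

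*Step 4: the trajectory.* Copies of the same entry receive the same inputs and hence the same updates. So $\theta_t=Jz(t)$ for some $z(t)$.

We claim that $z_a(t)=y_t$ for all $a\le N-t$. This is clear at $t=0$. Assume it holds up to time $t$, and let $a\le N-t-1$. By (4), block $a$ has received $By_{t'}-b$ at every time $t'\le t$. Thus $z_a(t+1)=y_{t+1}$, which proves the claim.

At time $T$, the $h$ blocks $a=0,\dots,h-1$ equal $y_T$, and each has weight one. Hence $\|\theta_T\|^2\ge h\|y_T\|_\omega^2$. ∎

**Lemma 3 (Two conflicting tasks).** Let $\kappa',q,n$ be as in Lemma 2. Let $k,A,h,T$ be positive integers, and let $\lambda,\mu,\delta>0$. Assume
$$
q^n\ge3\delta,\qquad A\le k^n,\qquad \mu\ge k\lambda\kappa',\qquad d\ge8nhA^2\,2^{T/h}.
$$
Then there are tasks $l\in\mathcal Q_d(\lambda,\lambda\kappa')$ and $\tilde l\in\mathcal Q_d(\mu,320h^2\mu)$ such that every frozen optimizer with error at most $\delta$ on $l$ has error at least
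$$
\tfrac12\,\delta A\,2^{-T/(2h)}-1
$$
on $\tilde l$.

*Proof.* Take $B,v$ from Lemma 2 and $D$ from Proposition 1. Let $l$ be the direct sum of $D$ copies of the task with Hessian $\lambda B$ and minimizer $v/\sqrt D$.

Every copy follows the same trajectory $y_t$, driven by $\lambda By-b$ with $b=\lambda Bv/\sqrt D$. Error at most $\delta$ implies $\|\sqrt D\,y_T-v\|\le\delta$. Since $\|v_{>n}\|\ge2\delta$, it follows that
$$
\|(y_T)_{>n}\|\ge\delta/\sqrt D .
$$

Put $\omega_j=\min\{k^{j-1},A\}^2$ and $\Omega=\operatorname{diag}(\omega)$. The matrix $\Omega^{1/2}B\Omega^{-1/2}$ is tridiagonal. The entries on its main, lower and upper diagonals are bounded in absolute value by $1+2\beta$, $k\beta$ and $\beta$. Thus
$$
\|\lambda B\|_\omega\le\lambda(1+3\beta+k\beta)\le k\lambda\kappa'\le\mu .
$$

Let $\tilde l$ be the task that Proposition 1 gives for $\lambda B$ and $b$. The dimension condition holds because $D\sum_j\omega_j\le2nA^2D\le d$. As $b$ is supported on the first entry and $\omega_1=1$, the minimizer of $\tilde l$ has norm at most $\lambda\kappa'/\mu\le1$.

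Since $\omega_j=A^2$ for $j>n$, the output on $\tilde l$ has norm at least
$$
\sqrt h\,A\delta/\sqrt D\ge\tfrac12\delta A\,2^{-T/(2h)}.
$$
The triangle inequality finishes the proof. ∎

### A.2 Proof of Theorem 1

Put $E=\log(1/\varepsilon)>2$.

**Lower bound.** For $9\le\kappa'\le\kappa$, take $q$ from Lemma 2 and let $n=\lfloor\log(1/(3\varepsilon))/\log(1/q)\rfloor$. We have
$$
\frac{2}{\sqrt{\kappa'}}\le\log\frac1q\le\frac2{\sqrt{\kappa'}-1},\qquad \frac E2\le\log\frac1{3\varepsilon}\le E .
$$
Therefore
$$
q^n\ge3\varepsilon,\qquad \sqrt{\kappa'}E/12\le n\le\sqrt{\kappa'}E/2. \tag{5}
$$

Suppose a frozen optimizer succeeds on both classes in $T$ iterations. Lemma 2 with $\kappa'=\kappa$ gives $T\ge\sqrt\kappa E/12$. This proves the bound when $s<18$.

Now let $s\ge18$. Put $h=\lfloor\sqrt{\kappa/320}\rfloor$ and $\tau=T/h$. Then $\sqrt\kappa/36\le h\le\sqrt\kappa/17$, so $\tau\ge E$. Choose
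$$
\kappa'=\tfrac12\min\{s,\kappa\},\qquad k=\lfloor s/\kappa'\rfloor\ge2,\qquad A=\big\lceil4\cdot2^{\tau/2}/\varepsilon\big\rceil ,
$$
and take $n$ as in (5). Then $\log A\le\log5+\tau/2+E\le3\tau$. Also $n\log k\ge c\Lambda E$ for a universal $c>0$, because $k=2$ when $s\le\kappa$ and $k=\lfloor2s/\kappa\rfloor$ otherwise.

Consider Lemma 3 with $\lambda=1$, $\mu=s$ and $\delta=\varepsilon$. Its two tasks lie in our two classes, and it would force error at least $1$ on the second. So one of its two remaining hypotheses must fail.

- If $A>k^n$, then $3\tau\ge c\Lambda E$.
- If $d<8nhA^22^\tau$, we use $8nh\le\kappa E\le\sqrt d$. This gives $\frac12\log d\le2\log A+\tau\le7\tau$, so $\log(d/\varepsilon)\le15\tau$.

In both cases, $T=h\tau$ satisfies the claimed bound.

**Upper bound $\sqrt\kappa\,\Lambda E$.** By Lemma 1, it suffices to find a polynomial $P$ with $P(0)=1$ and $|P|\le\varepsilon$ on $[1,\kappa]\cup[s,s\kappa]$. For $s\le\kappa$, take $P_{T,[1,s\kappa]}$ with $T=O(\sqrt{s\kappa}E)$.

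For $s\ge\kappa$, let $Q=P_{N,[s,s\kappa]}$ with $N=\lceil2\sqrt\kappa\rceil$. Then $|Q|\le1/4$ on $[s,s\kappa]$. Put $X=-Q'(0)$. All roots of $Q$ exceed $s$, so
$$
1-Xx\le Q(x)\le e^{-Xx}\qquad(0\le x\le s).
$$
Taking $x=s$ gives $X\ge3/(4s)$, and Markov's inequality gives $X\le18/s$. Since $1-e^{-y}\ge y/(1+y)$, the polynomial $1-Q$ maps $[1,\kappa]$ into $[X/19,X\kappa]$. It maps $[s,s\kappa]$ into $[3/4,5/4]$.

Let $R=P_{n',[X/19,X\kappa]}$, with $n'=O(\sqrt\kappa E)$ chosen so that $|R|\le\varepsilon$ on that interval. By (3), $|R|\le(8s/\kappa)^{n'}$ on $[0,5/4]$. Take
$$
P(x)=R\big(1-Q(x)\big)\,Q(x)^j,\qquad j=\big\lceil\log_4\big((8s/\kappa)^{n'}/\varepsilon\big)\big\rceil .
$$
Then $P(0)=1$ and $|P|\le\varepsilon$ on both intervals. Its degree is $N(n'+j)=O(\kappa\log(es/\kappa)E)$.

**Upper bound $\sqrt\kappa\log(d/\varepsilon)$.** Use three phases, each of the form (1):

1. Apply the Chebyshev polynomial for $[1,\kappa]$ with accuracy $\varepsilon$.
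2. Clip every coordinate to $[-1,1]$.
3. Apply the Chebyshev polynomial for $[s,s\kappa]$ with accuracy $\varepsilon/(2\sqrt d)$.

On $\mathcal Q_d(1,\kappa)$, the first phase reaches error $\varepsilon$. Clipping does not increase the error, and by (3) neither does the last phase. On $\mathcal Q_d(s,s\kappa)$, the error after clipping is at most $2\sqrt d$, and the last phase reduces it to $\varepsilon$. ∎

### A.3 Proof of Theorem 2

Suppose $T\le\sqrt{s/\varepsilon}/(322(2n+1))$. Apply Lemma 3 with
$$
\kappa'=(2n+1)^2,\quad\delta=\tfrac19,\quad\lambda=162\varepsilon,\quad k=2,\quad A=2^n,\quad h=T,\quad\mu=\frac s{320T^2}.
$$
Its hypotheses hold:

- $q^n=(n/(n+1))^n\ge1/e>3\delta$.
- $\mu\ge(322^2/320)\,\varepsilon\kappa'\ge2\lambda\kappa'$.
- $52\sqrt s\le A\le104\sqrt s$, so $16nTA^2\le300s^{3/2}/\sqrt\varepsilon\le d$.

Since $\lambda\kappa'\le1$, we have $l\in\mathcal Q_d(\varepsilon,1)$ and $\tilde l\in\mathcal Q_d(\varepsilon,s)$.

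Loss at most $\varepsilon$ on $l$ implies error at most $\sqrt{2\varepsilon/\lambda}=\delta$. The error on $\tilde l$ is then at least $52\sqrt s/(18\sqrt2)-1\ge\sqrt s$. So $\tilde l(\theta_T)\ge\mu s/2>\varepsilon s$, a contradiction. ∎

### A.4 Proof of Theorem 3

Put $L=s/2$, $\gamma=1/(52T)$ and $\rho=L\gamma^2$. Draw $\log\sigma_1,\dots,\log\sigma_d$ uniformly from $[0,1]$, independently of each other and of the optimizer's seed. Define $\tilde l=l+F$, where
$$
F(\theta)=\min_{\tau\ge0}\Big\{\frac{\rho d}2\tau^2+\frac L2\sum_i(|\theta_i|-\sigma_i\tau)_+^2\Big\}.
$$
This is the Moreau envelope, with parameter $1/L$, of $\frac{\rho d}2\max_i(\theta_i/\sigma_i)^2$. So $F$ is convex and $L$-smooth, and $F(0)=0$. Hence $\tilde l$ is convex and $s$-smooth, with $\tilde l(0)=9\varepsilon$.

We have $\nabla F(0)=0$. For $\theta\ne0$, the minimizing $\tau$ is positive and
$$
\partial_iF(\theta)=L\operatorname{sign}(\theta_i)(|\theta_i|-\sigma_i\tau)_+,\qquad \rho d\,\tau=L\sum_i\sigma_i(|\theta_i|-\sigma_i\tau)_+ . \tag{6}
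$$
Cauchy–Schwarz gives $\theta_i^2\le(e^2/\rho+1/L)\big(\rho\tau^2+L(|\theta_i|-\sigma_i\tau)_+^2\big)$. Summing over $i$ and using $\rho\le L$, we get
$$
F(\theta)\ge\rho\|\theta\|^2/17. \tag{7}
$$

*A good event.* Condition on the seed, and let $y_t$ be the trajectory on $l$. It does not depend on $\sigma$. Partition $\mathbb R$ into cells of length $\gamma$.

For a time $t<T$ and a cell $C$, count the indices $i$ with $y_{t,i}\ne0$ and $\log(|y_{t,i}|/\sigma_i)\in C$. This count is a sum of independent indicators. Its mean $\nu_C$ satisfies $\nu_C\le\gamma d$ and $\sum_C\nu_C\le d$.

Let $r=\lceil6\gamma d\rceil$. The probability that some count at time $t$ reaches $r$ is at most
$$
\sum_C\frac{\nu_C^r}{r!}\le\frac{(\gamma d)^r}{\gamma\, r!}\le\gamma^{-1}2^{-6\gamma d}.
$$
Take a union bound over $t<T$. By the assumption on $d$, with probability at least $9/10$ all counts are at most $6\gamma d$. Work on this event.

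*Few coordinates notice $F$.* In the run on $\tilde l$, call coordinate $i$ *touched* at time $t$ if $\partial_iF(\theta_t)\ne0$. Since $l$ is separable, a coordinate untouched before time $t$ has $\theta_{t,i}=y_{t,i}$.

A coordinate first touched at time $t$ therefore satisfies $\log(|y_{t,i}|/\sigma_i)>\log\tau$, where $\tau$ is the minimizer at $\theta_t$. There are two kinds of such coordinates.

- Those that exceed $\log\tau$ by at most $\gamma$ lie in two cells. There are at most $12\gamma d$ of them.
- Each of the others contributes at least $\gamma\tau$ to the sum in (6). There are at most $\rho d/(L\gamma)=\gamma d$ of them.

So at most $13\gamma dT=d/4$ coordinates are touched before time $T$.

*Conclusion.* If also $l(y_T)\le\varepsilon$, then $\|y_T-u\|\le1/3$. Restricting to the untouched coordinates gives
$$
\|\theta_T\|\ge\sqrt3/2-1/3>1/2 .
$$
By (7), $\tilde l(\theta_T)\ge\rho/68\ge s/(4\cdot10^5T^2)$. Over the seed and $\sigma$, this happens with probability at least $3/4-1/10>1/2$. Some fixed $\sigma$ therefore has the claimed property. ∎

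### A.5 Proof of Theorem 4

Let $P(x)=\prod_j(1-x/x_j)$, so that (2) gives $\theta_T-\theta_*=-P(\eta H)\theta_*$.

For schedule (a), $P=P_{T,[1/(40\kappa),1]}$. For schedule (b), $P(\sin^2\vartheta)=\sin((2T+1)\vartheta)/((2T+1)\sin\vartheta)$, and hence, for $x\ge0$,
$$
xP(x)^2=\frac{C_{2T+1}(\sqrt x)^2}{(2T+1)^2}\le\frac{\max\{1,(4x)^{2T+1}\}}{(2T+1)^2}. \tag{8}
$$
For both schedules, $|P|\le1$ on $[0,1]$, and the mean $\bar x$ of the $x_j$ lies in $[1/2,3/4]$. For schedule (b), this mean is $(2T+1)/(4T)$. Since all $x_j\le1$, we also have
$$
|P(x)|\ge(x-1)^T\qquad(x\ge1). \tag{9}
$$

For a given task, let $\lambda_i$ be the eigenvalues of $H$, and let $v_i$ be the coordinates of $\theta_*$ in an orthonormal eigenbasis. Put
$$
M_k=\sum_iv_i^2\lambda_i^k,\qquad r=M_{2T+1}/M_{2T}.
$$
Then $r$ lies between the extreme eigenvalues. By Cauchy–Schwarz, $M_{k+1}/M_k$ is nondecreasing in $k$. Therefore
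$$
M_k\le r^{k-j}M_j\qquad(0\le j\le k\le2T+1). \tag{10}
$$

**Lemma 4 (The meta-gradient).** If the spectrum lies in $[\mu_0,L]$ and $\phi\ge2/\mu_0$, then
$$
\nabla_\phi g_T(\phi)=\frac{2T}\phi+\frac{2T\psi}{\phi^2}\qquad\text{for some }\psi\in\Big[\frac1{2L},\frac3{2r}\Big].
$$

*Proof.* Let $\nu$ be the distribution on eigenvalues with weights proportional to $v_i^2\lambda_iP(\phi\lambda_i)^2$. Differentiation gives $\nabla_\phi g_T=2\,\mathbb E_\nu\sum_j(\phi-x_j/\lambda)^{-1}$. This is the stated identity with
$$
\psi=\mathbb E_\nu\Big[\frac1T\sum_j\frac{x_j/\lambda}{1-x_j/(\phi\lambda)}\Big].
$$
As $\phi\lambda\ge2$, we have $\bar x\,\mathbb E_\nu[1/\lambda]\le\psi\le2\bar x\,\mathbb E_\nu[1/\lambda]$. The lower bound on $\psi$ follows.

For the upper bound, consider the weights $v_i^2\lambda_i^{2T+1}$. Under them, the mean of $1/\lambda$ is $1/r$. The distribution $\nu$ reweights them by $\prod_j(1-x_j/(\phi\lambda))^2$, which increases with $\lambda$. By Chebyshev's association inequality, this cannot increase the mean of a decreasing function. So $\mathbb E_\nu[1/\lambda]\le1/r$. ∎

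**Lemma 5 (Good step sizes).** If $0<\eta\le9/(40r)$, then $l(\theta_T)\le2l(0)$. If also $\eta\ge1/(40L)$ and $\|\theta_*\|\le1$, the two bounds of Theorem 4 hold.

*Proof.* Suppose $\eta\lambda\ge1$. For schedule (a), (3) gives $|P(\eta\lambda)|\le e_T(\lambda/r)^T$, where $e_T\le\min\{1,2e^{-T/\sqrt{10\kappa}}\}$. For schedule (b), (8) gives $|P(\eta\lambda)|\le(\lambda/r)^T$.

Thus $P(\eta\lambda)^2\le1+(\lambda/r)^{2T}$ for every eigenvalue. By (10),
$$
l(\theta_T)\le\tfrac12\big(M_1+r^{-2T}M_{2T+1}\big)\le M_1=2l(0).
$$

For schedule (a), a spectrum in $[L/\kappa,L]$ gives $\eta\lambda_i\ge1/(40\kappa)$. So
$$
\|\theta_T-\theta_*\|^2\le e_T^2\big(M_0+r^{-2T}M_{2T}\big)\le2e_T^2 .
$$
For schedule (b), we use (8), (10) and $4\eta\le1/r$:
$$
l(\theta_T)\le\frac{M_0+(4\eta)^{2T+1}M_{2T+1}}{2\eta(2T+1)^2}\le\frac{40L}{(2T+1)^2}\le\frac{10L}{T^2}.\qquad∎
$$

**Proof of the theorem.** Put $o=\phi-2T\alpha/\phi$. This offset does not depend on the task. By Lemma 4, adaptation on task $i$ produces
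$$
\phi_i^+=o-(1-o/\phi)\,\psi_i. \tag{11}
$$
We claim that $|o|\le0.18/L$. Under condition 1, $o=0$.

Under condition 2, put $L_0=150L$. If $\eta(\phi_1^+)>2.5/L_0$, then (9) makes the training loss exceed $2l_1(0)$. Hence $|\phi_1^+|\le25/L_0$. Also $\psi_1\le1.5/L_0$. By (11),
$$
|o|\le\frac{25}{L_0}+\Big(1+\frac{|o|}\phi\Big)\frac{1.5}{L_0}.
$$
Since $\phi L_0\ge300$, this gives $|o|\le27/L_0=0.18/L$, as claimed.

On the adaptation task, $\psi_2\ge1/(2L)$, and we also have $\phi\ge2/L$. So $|o|\le0.36\,\psi_2$ and $|o|/\phi\le0.09$. By (11), $-\phi_2^+\in[\psi_2/2,3\psi_2/2]$. Writing $r_i$ for the value of $r$ on task $i$, we conclude that
$$
\frac1{40L}\le\eta(\phi_2^+)\le\frac9{40\,r_2}. \tag{12}
$$
Lemma 5 therefore applies to $l_3$ whenever $r_2\ge r_3$, and in particular when $l_2=l_3$.

For the last assertion, take $\phi=\sqrt{2T\alpha}$. Then (11) gives $\eta(\phi_1^+)=\psi_1/10\le9/(40r_1)$. The first part of Lemma 5 yields $G_T^1(\phi)\le\log(2l_1(0))$. ∎

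**Proof of the claim in Section 4.4.** The smallest of the $N$ adapted step sizes satisfies (12) with $r_2$ replaced by the largest $r$ among the adaptation tasks. By exchangeability, the test task has a strictly larger $r$ than all of them with probability at most $1/(N+1)$. Otherwise, Lemma 5 applies. ∎

### A.6 Proof of Proposition 2

By (9), $\eta=\eta(\phi)\le2.5/L_0$. Put $X=\sum_j1/x_j=|P'(0)|$. Markov's inequality gives $X\le2T^2$. For the test curvatures, it follows that $\eta\lambda\le1/(4X)\le x_j/4$ for every $j$.

On the task with $H=\lambda I$,
$$
\nabla_\phi g_T(\phi)=-2\eta'(\phi)\,\lambda\sum_j\frac1{x_j-\eta\lambda}.
$$
Since $\eta'(\phi)$ has the sign of $\phi$, the adaptation step moves $\phi$ away from zero. It therefore stays on the same linear piece of $\eta$. With $b=2\alpha\,\eta'(\phi)^2X$, which does not depend on $\lambda$, we obtain
$$
\eta(\phi^+)\lambda=\eta\lambda+\xi\, b\lambda^2\qquad\text{for some }\xi\in[1,4/3].
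$$

Success means $|P(\eta(\phi^+)\lambda)|\le1/2$. For $0\le x<1/(2X)$, we have $P(x)\ge1-Xx>1/2$. For $x\ge2$, (9) gives $|P(x)|\ge1$. So success forces $\eta(\phi^+)\lambda\in[1/(2X),2]$, and hence
$$
\frac3{16X}\le b\lambda^2\le2 .
$$
Two successful curvatures therefore have ratio at most $\sqrt{32X/3}\le5T$. ∎
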